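\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theta}{\vartheta}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Dn}{\mathcal D_n}
\newcommand{\I}{\mathcal I}
\newcommand{\so}{s_{\mathrm{out}}}

\title{The time-accuracy trade-off of MCMC for sparse neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

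\begin{abstract}
\noindent The Gibbs posterior on sparse deep networks adapts to the hierarchical structure of a regression function. We determine how much of this adaptivity is left after $T$ steps of a reversible-jump sampler started from the prior. For an annealed birth-death sampler we prove an oracle inequality which needs no mixing and whose oracle is a sum of subnetworks with about $\log T$ weights each. On hierarchical classes with input dimension $p$, intrinsic dimension $t$ and regularity $\beta\le1$ it yields the rate $(n(\log T)^{p/t-1})^{-2\beta/(2\beta+p)}$. An unconditional lower bound shows that no local sampler is faster, up to logarithmic factors in $n$. Hence the full curse of dimensionality persists for $\exp(n^{o(1)})$ steps, and the minimax rate takes $\exp(n^{t/(2\beta+t)+o(1)})$ steps.
\end{abstract}

\section{Introduction}

A central statistical argument for deep learning is that neural networks exploit compositional structure. If a regression function of $p$ variables is built from functions of few variables, sparse ReLU networks estimate it at a rate which does not depend on $p$, see Schmidt-Hieber \cite{SH}. Steffen and Trabs \cite{ST} have proved that a Gibbs posterior with a sparsity prior attains this rate without knowing the structure. They propose to compute the estimator by a reversible-jump algorithm \cite{Green} which adds or removes one weight at a time, and they leave the analysis of this algorithm open. In this work we study the risk of the network which such an algorithm actually returns after $T$ steps.

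\medskip
The theory for exact network posteriors is by now extensive, see \cite{PR,BKST,KK,CE,NWA}. Much less is known about the samplers. Their practical difficulties are documented in \cite{Pap}, the discretization error of Hamiltonian Monte Carlo for ReLU networks is studied in \cite{DHN}, and \cite{MB} use log-concave couplings for networks with one hidden layer. For other models, birth-death samplers are known to mix rapidly in sparse linear regression under design conditions \cite{YWJ}, while lower bounds for hitting times are available for Bayesian tree ensembles \cite{TRSY} and for certain nonlinear regression problems with Gaussian priors \cite{BMNW}. Slow mixing alone does not settle our question, because a chain far from equilibrium may still predict well. To our knowledge, neither upper nor lower bounds were available for the risk of these samplers on sparse deep networks.

\medskip
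We prove both, and they match. Consider for instance functions $f(\mathbf x)=\psi(g_1(\mathbf x_1)+\dots+g_\ell(\mathbf x_\ell))$, where $\mathbf x$ is split into $\ell\ge2$ blocks of $t$ coordinates, $\psi$ is Lipschitz and the $g_j$ are $\beta$-H\"older with $\beta\le1$. Up to powers of $\log n$, the best worst-case risk of a local sampler after $T$ steps is
\begin{equation}\label{eq:rate}
\rho_{n,T}\coloneqq\big(n(\log T)^{p/t-1}\big)^{-2\beta/(2\beta+p)}
\qquad\text{for}\qquad \log^3n\lesssim\log T\le n^{t/(2\beta+t)}.
\end{equation}
At the left end of this range, \eqref{eq:rate} is the rate of an ordinary kernel smoother in dimension $p$. Only at the right end does it reach the rate $n^{-2\beta/(2\beta+t)}$ of the posterior, and there $\log T$ is as large as for an exhaustive search through a net of the function class. Shortly before the range begins nothing is learned: for every centered $f$ the sampler of \cite{ST}, started from the prior, returns the zero function for $n^{c\log n}$ steps. The lower bounds use no complexity-theoretic conjecture and allow arbitrarily well informed proposals. The upper bound follows from a general oracle inequality for the iterates of a simple annealed sampler.

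\medskip
Several ideas in the proofs are borrowed. That a slowly mixing chain is approximately stationary under local moves, and that this can have statistical consequences, is the theme of Liu et al.\ \cite{LMRRW}, see also \cite{BCESZ}. Harel et al.\ \cite{Harel} derive generalization bounds for Markov processes from the decrease of the free energy. We combine these points of view with the identity behind annealed importance sampling \cite{Jar,Neal}, with canonical paths \cite{JS} and with the relaxed greedy step of \cite{Jones,BCDD}. The lower bounds are bottleneck arguments in the tradition of \cite{Jerrum,BWZ}, and our least favorable regression function is modeled on the spiked tensor problem, cf.\ \cite{BGJ}.

\medskip
Section~\ref{sec:method} describes the networks, the posterior and the samplers. The results are stated and discussed in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

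\section{Estimation method}\label{sec:method}

The data $\Dn=(\mathbf X_i,Y_i)_{i\le n}$ are independent copies of $(\mathbf X,Y)\in[0,1]^p\times\R$, where $Y=f(\mathbf X)+\eps$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\P^{\mathbf X})$ and $\|\cdot\|_n$ for the empirical norm. Put
\[
R_n(g)\coloneqq\frac1n\sum_{i=1}^n(Y_i-g(\mathbf X_i))^2,\qquad
\Ex_n(g)\coloneqq R_n(g)-R_n(f),\qquad \Ex(g)\coloneqq\|g-f\|^2 .
\]

\subsection{Sparse neural networks}

The networks are those of \cite{ST}. With $L$ hidden layers of width $r$ and $\mathbf x^{(0)}\coloneqq\mathbf x$ let
\[
\mathbf x^{(l)}\coloneqq\big(W^{(l)}\mathbf x^{(l-1)}+v^{(l)}\big)_+,\quad l=1,\dots,L,\qquad
g_\theta(\mathbf x)\coloneqq W^{(L+1)}\mathbf x^{(L)}+v^{(L+1)}.
\]
The vector $\theta$ of all $P=(p+1)r+(L-1)(r+1)r+r+1$ parameters ranges over $\Theta\coloneqq[-B,B]^P\setminus\{0\}$, and $f_\theta\coloneqq(-C)\vee(g_\theta\wedge C)$ is the clipped network. Here $B,C\ge1$ are fixed. Let $\I(\theta)\coloneqq\{j:\theta_j\ne0\}$ be the active set and $s(\theta)\coloneqq|\I(\theta)|$. Let $\so(\theta)$ be the number of active parameters among the $r+1$ entries of the output layer $(W^{(L+1)},v^{(L+1)})$, so that $\so(\theta)=0$ implies $g_\theta\equiv0$. We set
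\[
\mathcal G_S\coloneqq\{g_\theta:\theta\in\Theta,\ s(\theta)\le S\},\qquad \Lambda\coloneqq L\log(p\vee n).
\]

\subsection{Prior and posterior distribution}

Let $\mathcal U$ be the uniform distribution on $[-B,B]$ and $\nu\coloneqq(\delta_0+\mathcal U)^{\otimes P}$. The prior of \cite{ST} is
\[
\Pi(\d\theta)=w(s(\theta))\,\nu(\d\theta),\qquad
w(s)\coloneqq\frac{2^{-s}}{1-2^{-P}}\binom Ps^{-1}\quad(s\ge1),\qquad w(0)\coloneqq0 .
\]
Thus the sparsity is geometric, and the active set and the active weights are uniform. For an inverse temperature $\lambda\ge0$, the Gibbs posterior and its unclipped version are
\[
\Pi_\lambda(\d\theta\mid\Dn)\propto\e^{-\lambda R_n(f_\theta)}\Pi(\d\theta),\qquad
\widetilde\Pi_\lambda(\d\theta\mid\Dn)\propto\e^{-\lambda R_n(g_\theta)}\Pi(\d\theta).
\]

\subsection{MCMC algorithms}

Fix $\lambda>0$ and $J\in\N$. A \emph{$J$-local sampler} is a sequence $(\theta^{(k)})_{k\ge0}$ which, given $\Dn$, is a Markov chain with $\theta^{(0)}\sim\Pi$ and whose kernels $K_1,K_2,\dots$ have two properties:
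\begin{enumerate}
\item[(a)] There are deterministic $0=\lambda_0\le\lambda_1\le\dots\le\lambda$ and $k_0\in\N_0\cup\{\infty\}$ such that $K_k$ leaves $\widetilde\Pi_{\lambda_k}(\cdot\mid\Dn)$ invariant for $k\le k_0$ and $\Pi_{\lambda_k}(\cdot\mid\Dn)$ for $k>k_0$.
\item[(b)] A step activates at most $J$ parameters, that is, $|\I(\theta^{(k)})\setminus\I(\theta^{(k-1)})|\le J$.
\end{enumerate}
Nothing else is required. A step may change or delete any number of active weights, need not be reversible and may use unlimited computation. The gradient-informed algorithm of \cite[Section~5]{ST}, started from the prior, is $1$-local with $k_0=0$ and $\lambda_k=\lambda$ for $k\ge1$.

For the upper bound an elementary sampler suffices. Let $\pi$ be a distribution on $\Theta$ whose $\nu$-density is also denoted by $\pi$. The \emph{birth-death step} $K_\pi$ does nothing with probability $1/2$. Otherwise it picks a uniform coordinate of $\theta$, replaces it by a draw from $\frac12(\delta_0+\mathcal U)$, and accepts the result $\theta'$ with probability $1\wedge\pi(\theta')/\pi(\theta)$. This kernel is $\pi$-reversible, and for a Gibbs posterior it costs one evaluation of $R_n$.

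The \emph{annealed sampler with burn-in $T$} starts from $\theta^{(0)}\sim\Pi$. For $k=1,\dots,T$ it makes one birth-death step with target
\[
\pi_k\coloneqq\widetilde\Pi_{\lambda_k}(\cdot\mid\Dn),\qquad\lambda_k\coloneqq\lambda\,n^{k/T-1},
\]
and afterwards it makes birth-death steps with target $\Pi_\lambda(\cdot\mid\Dn)$. It is $1$-local. Our upper bounds, and their proofs, are unchanged if each step is followed by any other move which preserves the current target, for instance the Langevin and reversible-jump moves of \cite{ST}.

\section{Oracle inequality and lower bounds}\label{sec:results}

The following conditions are in force throughout.

\begin{assumption}
We have $\|f\|_\infty\le C$ and $\E[\e^{u\eps}\mid\mathbf X]\le\e^{\sigma^2u^2/2}$ for all $u\in\R$. Moreover, $L\ge2$, $n\le r\le n^2$ and $\lambda=n/\Xi_0$ for a constant $\Xi_0\ge16(C^2+\sigma^2)$.
\end{assumption}

For $\Xi_0$ large enough, \cite[Theorem~1]{ST} bounds the risk of an exact posterior draw by a multiple of $\min_S\inf_{h\in\mathcal G_S}(\Ex(h)+S\Lambda/n)$. Our first result is its counterpart for a finite run.

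\begin{thm}[Oracle inequality for the chain]\label{thm:oracle}
There is a constant $\Xi_1$, depending only on $C,\sigma,\Xi_0$, such that the following holds for $n\ge n_0(B)$. If $S,T\in\N$ satisfy $\log T\ge2000\,S\Lambda$, then the annealed sampler with burn-in $T$ satisfies
\begin{equation}\label{eq:oracle}
\sup_{k\ge T}\E\big[\Ex(f_{\theta^{(k)}})\big]\le\Xi_1\bigg(\Ex\Big(\sum_{m=0}^Mh_m\Big)+\frac{(M+1)S\Lambda\log n}{n}+\sqrt{\frac{S\Lambda}n}\,\sum_{m=1}^M\|h_m\|\bigg)
\end{equation}
for all $M\in\N_0$ and all $h_0,\dots,h_M\in\mathcal G_S$.
\end{thm}

\begin{rem}
The expectation refers to the data and to the chain. By convexity, \eqref{eq:oracle} also holds for averages of iterates after the burn-in, that is, for the usual approximation of the posterior mean.
\end{rem}

With $M=0$ we recover the oracle inequality of \cite{ST}, up to constants and a factor $\log n$, for oracles of size $S\lesssim\log T/\Lambda$. A larger oracle is available if it splits into pieces of that size, and the total size $(M+1)S$ may exceed $\log T$ by far. For example, if $f$ lies in the convex hull of $\{g\in\mathcal G_S:\|g\|\le C\}$, an average of $M$ randomly chosen elements has mean squared error at most $C^2/M$, and \eqref{eq:oracle} gives the rate $(S\Lambda\log(n)/n)^{1/2}$.

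The pieces cannot share neurons, which matters for compositions. Let $\mathcal C_t^\beta(D,C_0)$ be the H\"older ball of radius $C_0$ on $D\subseteq\R^t$, where $\beta=1$ means Lipschitz continuity. As in \cite{SH,ST}, the class $\mathcal H=\mathcal H(q,\mathbf d,\mathbf t,\boldsymbol\beta,C_0)$ consists of all $g_q\circ\dots\circ g_0\colon[0,1]^p\to\R$ with $g_i\colon[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}}$ and $|a_i|,|b_i|\le C_0$, where each component of $g_i$ depends on at most $t_i\le d_i$ arguments and lies in $\mathcal C_{t_i}^{\beta_i}([a_i,b_i]^{t_i},C_0)$. We consider the case
\begin{equation}\label{eq:class}
\beta\coloneqq\beta_0\le1,\qquad t\coloneqq t_0,\qquad \beta_i\ge1\ \text{ and }\ t_i/\beta_i\le t/\beta\quad\text{for }i\ge1 .
\end{equation}
Here the exact posterior has the rate $n^{-2\beta/(2\beta+t)}$ up to logarithms, see \cite[Proposition~4]{ST}.

\begin{prop}[Rates of convergence]\label{prop:rate}
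Fix $p\ge2$ and a class $\mathcal H$ with \eqref{eq:class}, and let $\mathbf X$ have a bounded density. Let $(L,r)=(C_1\lceil\log_2n\rceil,C_2n)$ with $C_1,C_2\in\N$ and $C_1$ sufficiently large. There are constants $C_3,\Xi_2$ such that, for large $n$ and $C_3\log^3n\le\log T\le n^{t/(2\beta+t)}$, the annealed sampler with burn-in $T$ satisfies
\[
\sup_{f\in\mathcal H,\,\|f\|_\infty\le C}\ \sup_{k\ge T}\ \E\big[\Ex(f_{\theta^{(k)}})\big]\le\Xi_2(\log n)^{10}\rho_{n,T}.
\]
\end{prop}

Apart from the choice of $C_1$, the sampler uses no knowledge of $\mathcal H$. We now turn to lower bounds. The first shows that a superpolynomial burn-in cannot be avoided, however simple $f$ is.

\begin{thm}[Initial plateau]\label{thm:plateau}
If $\E[f(\mathbf X)]=0$, then every $1$-local sampler satisfies
\[
\P(f_{\theta^{(k)}}\not\equiv0)\le\frac8r+\frac{4(k+1)(L+1)}{r^{L-1}}\qquad\text{for all }k\ge0 .
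\]
\end{thm}

For $L\asymp\log n$, even $f(\mathbf x)=x_1-\E[X_1]$ is therefore not learned within $n^{c\log n}$ steps. The reason is that the likelihood cannot reward a path from input to output until it is complete. One may hope to repair this by proposing whole paths. The second obstacle is not removed in this way. For $p=\ell t$ write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_\ell)$ with $\mathbf x_j\in[0,1]^t$, and consider additive models with unknown link, cf.\ \cite{HM}:
\[
\mathcal A(\beta,\gamma)\coloneqq\Big\{\mathbf x\mapsto\psi\Big(\sum_{j=1}^\ell g_j(\mathbf x_j)\Big):g_j\in\mathcal C_t^\beta([0,1]^t,1),\ \psi\in\mathcal C_1^\gamma([-\ell,\ell],1)\Big\}.
\]

\begin{thm}[Lower bound]\label{thm:lower}
Let $p=\ell t$ with $\ell\ge2$, let $\beta>0$ and $\gamma\ge1$, and let $\mathbf X$ be uniform on $[0,1]^p$. There is $c=c(p,t,\beta,\gamma)>0$ such that for $n\ge n_0(B)$ and every $T\ge n$ some $f\in\mathcal A(\beta,\gamma)$ has the following two properties. First,
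\[
\|f\|^2\ge c\big(n(\log T)^{\ell-1}\Lambda^\ell\big)^{-2\beta\gamma/(2\beta\gamma+p)}.
\]
Second, if $f$ is the regression function, every $J$-local sampler with $J\le\log T$ satisfies
\[
\max_{k\le T}\P(f_{\theta^{(k)}}\not\equiv0)\le25/n .
\]
\end{thm}

The function $f$ depends neither on the sampler nor on the noise distribution, so the proposals may even know $f$. Averaging does not help, since any fixed average $\bar f$ of the first $T$ iterates has $\E\|\bar f\|_\infty\le25C/n$. For $\log T=n^{o(1)}$ and any degree of smoothness, the exponent in the lower bound tends to zero as $p$ grows, whereas that of the posterior does not depend on $p$.

For $\beta\le1$, the class $\mathcal A(\beta,1)$ is contained in a class $\mathcal H$ with \eqref{eq:class}: take $q=2$, $\mathbf d=(p,\ell,1,1)$, $\mathbf t=(t,\ell,1)$, $\boldsymbol\beta=(\beta,\ell,1)$ and $C_0$ large. The two bounds then meet.

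\begin{cor}[Time-accuracy trade-off]\label{cor:main}
In the situation of Proposition~\ref{prop:rate}, let $\mathbf X$ be uniform, $p=\ell t$ with $\ell\ge2$, and $\mathcal A(\beta,1)\subseteq\mathcal H$. Then for some $c>0$
\[
c(\log n)^{-4}\rho_{n,T}\le\inf\ \sup_{f\in\mathcal H,\,\|f\|_\infty\le C}\E\big[\Ex(f_{\theta^{(T)}})\big]\le\Xi_2(\log n)^{10}\rho_{n,T},
\]
where the infimum is taken over all $J$-local samplers, for any given $1\le J\le\log T$.
\end{cor}

Take $p=10$, $t=1$ and Lipschitz components. The posterior has risk $n^{-2/3+o(1)}$. The best local sampler has risk $n^{-1/6+o(1)}$ in quasi-polynomial time, and it needs $\exp(n^{1/3+o(1)})$ steps to catch up.

\begin{rem}
The upper bounds use annealing and the unclipped risk during the burn-in, and we do not know whether a chain at constant temperature attains them. The lower bounds cover both kinds of chain. They extend, at the cost of a constant factor in the probabilities, to initial distributions with a bounded $\Pi$-density. They say nothing about chains started from a large pretrained network, or about algorithms of other types. For $\beta>1$ or $\gamma>1$ we do not claim that Theorem~\ref{thm:lower} is sharp.
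\end{rem}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:tools} collects the tools for the oracle inequality, which is proved in Section~\ref{sec:proofOracle}. The other results follow in Section~\ref{sec:remaining}. Lemmas~\ref{lem:moments}, \ref{lem:size} and \ref{lem:local} are proved in Section~\ref{sec:aux}.

\subsection{A PAC-Bayes bound along the chain}\label{sec:tools}

\begin{lem}\label{lem:moments}
Let $g$ be a bounded measurable function, $\bar g\coloneqq(-C)\vee(g\wedge C)$ and $0\le\lambda'\le\lambda$.
\begin{enumerate}
\item[(i)] $\E[\e^{-\lambda'\Ex_n(g)}]\le\e^{-\lambda'\Ex(\bar g)/2}$.
\item[(ii)] $\E[\e^{\lambda'\Ex_n(\bar g)-2\lambda'\Ex_n(g)}]\le1$.
\item[(iii)] If $\|f\|_\infty\le C/2$, then $\E[\e^{-\lambda'(R_n(g)-R_n(0))}]\le\exp\big(\lambda'(2\langle f,\bar g\rangle-\frac12\|\bar g\|^2)\big)$.
\item[(iv)] If $\E[f(\mathbf X)]=0$ and $g$ is constant, then $\E[\e^{-\lambda'(R_n(g)-R_n(0))}]\le1$.
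\end{enumerate}
\end{lem}

Crude bounds will be expressed through
\[
H\coloneqq(p\vee n)^{4L+5},\qquad G\coloneqq(p\vee n)^{14L}=\e^{14\Lambda},\qquad\Omega_0\coloneqq\{\max\nolimits_i|Y_i|\le n\}.
\]
Note that $P+1\le G$ and $nH^2\le G$, and that $\P(\Omega_0^{\mathsf c})\le(C^2+\sigma^2)/n$ by Markov's inequality.

\begin{lem}\label{lem:size}
We have $\Pi(\so\ge1\mid s)\le s/r$ and $\Pi(\so\ge1)\le2/r$. For $n\ge n_0(B)$, moreover:
\begin{enumerate}
\item[(i)] $\int\e^{\Psi}\d\Pi\le3$ for $\Psi(\theta)\coloneqq\frac14s(\theta)+\frac12\so(\theta)\log r$.
\item[(ii)] $\|g_\theta\|_\infty\le H$ and $\|g_\theta-g_{\theta'}\|_\infty\le2H|\theta-\theta'|_\infty$ on $[-B,B]^P$. On $\Omega_0$, the map $\theta\mapsto\lambda R_n(g_\theta)$ is bounded by $G$ and is $G$-Lipschitz for $|\cdot|_\infty$.
\end{enumerate}
\end{lem}

In a PAC-Bayes bound for the chain, the role of the Kullback-Leibler term is taken by the work needed to change the target. For the annealed sampler let $U_0\coloneqq0$, $U_k(\theta)\coloneqq\lambda_k\Ex_n(g_\theta)$ for $1\le k\le T$, and $U_k(\theta)\coloneqq\lambda\Ex_n(f_\theta)$ for $k>T$. Set
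\[
W_k\coloneqq\sum_{j=1}^k(U_j-U_{j-1})(\theta^{(j-1)}).
\]

\begin{prop}[PAC-Bayes bound]\label{prop:work}
Let $n\ge n_0(B)$. For $k\le T$ and $u>0$ we have $\P(\Psi(\theta^{(k)})>W_k+u)\le3\e^{-u}$. For each $k\ge T$ there is a random variable $\xi\ge0$ with $\E[\xi]\le2$ such that
\begin{equation}\label{eq:pac}
\tfrac\lambda2\,\Ex(f_{\theta^{(k)}})\le2(W_T)_++\xi .
\end{equation}
\end{prop}

\begin{proof}
For every $\chi\ge0$, possibly depending on $\Dn$, we have the identity of \cite{Jar,Neal}:
\[
\E\big[\e^{-W_k}\chi(\theta^{(k)})\mid\Dn\big]=\int\chi\,\e^{-U_k}\d\Pi .
\]
It is trivial for $k=0$. Multiplication by $\e^{-(U_k-U_{k-1})}$ turns $\e^{-U_{k-1}}\Pi$ into $\e^{-U_k}\Pi$, which the $k$-th kernel preserves, so the identity follows by induction. We now integrate over the data. Lemma~\ref{lem:moments}(i) and Lemma~\ref{lem:size}(i) give $\E[\e^{\Psi(\theta^{(k)})-W_k}]\le3$, whence the first claim. For $k\ge T$, Lemma~\ref{lem:moments}(i) gives
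\[
\E\big[\exp\big(\tfrac\lambda2\Ex(f_{\theta^{(k)}})-W_k\big)\big]\le1 .
\]
If $k>T$, then $W_k=W_T+\lambda\Ex_n(f_{\theta^{(T)}})-\lambda\Ex_n(g_{\theta^{(T)}})$. The identity at time $T$ and Lemma~\ref{lem:moments}(ii) thus yield $\E[\e^{W_k-2W_T}]\le1$. Since $x\le\e^x$, \eqref{eq:pac} follows.
\end{proof}

To bound the work we show that the chain rarely visits networks which a small subnetwork would improve substantially. Fix $h_0,\dots,h_M\in\mathcal G_S$ and put
\[
h\coloneqq\sum_{m=0}^Mh_m,\qquad V_n\coloneqq\sum_{m=1}^M\|h_m\|_n,\qquad\Delta\coloneqq20S\log G=280S\Lambda .
\]

\begin{lem}[Local optimality]\label{lem:local}
Let $n\ge n_0(B)$, $1\le M\le n$, $S\le r/8$ and $0<\lambda'\le\lambda$, and fix data in $\Omega_0$. Set $\pi\coloneqq\widetilde\Pi_{\lambda'}(\cdot\mid\Dn)$ and
\[
\mathcal B(\lambda')\coloneqq\Big\{\theta:s(\theta)\le\tfrac r2,\ \lambda'\big(R_n(g_\theta)-R_n(h)\big)>7V_n\sqrt{\lambda'\Delta}+6(M+2)\Delta+6\so(\theta)\Big\}.
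\]
Every probability measure $\mu$ with $\KL(\mu\mid\pi)<\infty$ satisfies
\[
\mu(\mathcal B(\lambda'))\le\e^{-2\Delta}+\e^{4\Delta}\big(\KL(\mu\mid\pi)-\KL(\mu K_\pi\mid\pi)\big).
\]
\end{lem}

It is essential that $\so(\theta)$ enters with a constant factor. The prior charges about $\log r\ge\log n$ for each output weight, which offsets the length $\log n$ of the annealing schedule on the logarithmic scale.

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:proofOracle}

Since $0\in\mathcal G_S$, we may assume $M\ge1$. Since $\Ex(f_\theta)\le4C^2$, we may assume $(M+1)S\le n/8$. The condition on $T$ gives $T\ge\e^{6\Delta}$.

\emph{Step 1: The total loss of entropy is bounded.} Let $\mu_k$ be the law of $\theta^{(k)}$ given $\Dn$ and
\[
F_k(\mu)\coloneqq\lambda_k\int R_n(g_\theta)\,\mu(\d\theta)+\KL(\mu\mid\Pi)\ge0,\qquad\lambda_0\coloneqq0 .
\]
The difference $F_k(\mu)-\KL(\mu\mid\pi_k)$ does not depend on $\mu$, and $\pi_k$-invariant kernels do not increase $\KL(\cdot\mid\pi_k)$. With $D_k\coloneqq\KL(\mu_{k-1}\mid\pi_k)-\KL(\mu_{k-1}K_{\pi_k}\mid\pi_k)\ge0$, we obtain on $\Omega_0$
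\[
F_k(\mu_k)\le F_k(\mu_{k-1})-D_k\le F_{k-1}(\mu_{k-1})+(\lambda_k-\lambda_{k-1})G/\lambda-D_k .
\]
As $F_0(\mu_0)=0$, all these quantities are finite and $\sum_{k=1}^TD_k\le G$.

\emph{Step 2: Almost all steps are regular.} Call $k\in\{2,\dots,T\}$ \emph{regular} if
\[
\Psi(\theta^{(k-1)})\le W_{k-1}+\Delta\qquad\text{and}\qquad\theta^{(k-1)}\notin\mathcal B(\lambda_k).
\]
By Proposition~\ref{prop:work}, Lemma~\ref{lem:local} and Step~1, the number $Z$ of the other $k$ satisfies
\[
\E[Z\mathbf 1_{\Omega_0}]\le3T\e^{-\Delta}+T\e^{-2\Delta}+\e^{4\Delta}G\le5T\e^{-\Delta}.
\]
For $k\ge2$ we have $\lambda_k-\lambda_{k-1}\le\lambda_k\log(n)/T$. On $\Omega_0$ each such step therefore increases the work by at most $G\log(n)/T$. Let
\[
\Omega_1\coloneqq\Omega_0\cap\{ZG\log n\le T\}\cap\{\so(\theta^{(0)})=0\}.
\]
Since $\e^\Delta\ge G^{20}$, Markov's inequality and Lemma~\ref{lem:size} give $\P(\Omega_1^{\mathsf c})\le(C^2+\sigma^2+3)/n$. On $\Omega_1$ the irregular steps contribute at most $1$ to the work, and $W_1\le\lambda_1R_n(0)$.

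\emph{Step 3: A pathwise bound for the work.} Define
\[
A\coloneqq\lambda_1R_n(0)+1+\Delta+2\lambda\Ex_n(h)_++28V_n\sqrt{\lambda\Delta}+6(M+2)\Delta\log n .
\]
We claim that on $\Omega_1\cap\{\e^{12}A\le r/8\}$
\begin{equation}\label{eq:gronwall}
W_k+\Delta\le A_k\coloneqq A(1+12/T)^{k-1}\le\e^{12}A,\qquad k=1,\dots,T .
\end{equation}
The case $k=1$ is clear. Suppose the claim holds up to $k-1$ and let $j\le k$ be regular. Then $\Psi(\theta^{(j-1)})\le A_{j-1}\le r/8$, so that $s(\theta^{(j-1)})\le r/2$ and $\so(\theta^{(j-1)})\le2A_{j-1}/\log n$. Because $\theta^{(j-1)}\notin\mathcal B(\lambda_j)$,
\[
W_j-W_{j-1}\le\frac{\log n}T\Big(\lambda_j\Ex_n(h)_++7V_n\sqrt{\lambda_j\Delta}+6(M+2)\Delta\Big)+\frac{12}TA_{j-1}.
\]
Geometric summation gives $\frac{\log n}T\sum_{j\le T}\lambda_j\le2\lambda$ and $\frac{\log n}T\sum_{j\le T}\sqrt{\lambda_j}\le4\sqrt\lambda$. Hence $W_k+\Delta\le A+\frac{12}T\sum_{j=1}^{k-1}A_j=A_k$, which proves \eqref{eq:gronwall}.

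\emph{Step 4: Conclusion.} Let $k\ge T$. On the event of Step~3 we insert \eqref{eq:gronwall} into \eqref{eq:pac}. On $\{\e^{12}A>r/8\}$ we use $\Ex(f_{\theta^{(k)}})\le4C^2\le32\e^{12}C^2A/n$, and on $\Omega_1^{\mathsf c}$ the bound $4C^2$. As $A\ge1$, this yields $\E[\Ex(f_{\theta^{(k)}})]\le c\,\E[A]/n$ with $c=c(C,\sigma,\Xi_0)$. Finally, $\lambda_1\le2/\Xi_0$ gives $\E[\lambda_1R_n(0)]\le1$, Jensen's inequality gives $\E[V_n]\le\sum_{m\ge1}\|h_m\|$, and
\[
\E[\Ex_n(h)_+]\le\|h-f\|^2+2\sigma\|h-f\|/\sqrt n\le2\Ex(h)+\sigma^2/n .
\]
These bounds imply \eqref{eq:oracle}.\hfill\qed

\subsection{Remaining proofs for Section~\ref{sec:results}}\label{sec:remaining}

\subsubsection{Proof of Proposition~\ref{prop:rate}}

Constants may depend on all fixed parameters, but not on $n$, $T$ or $f$. We use the following result from \cite[Theorem~5 and the proof of Theorem~1]{SH}. For a class $\mathcal H$ with \eqref{eq:class} there is $N_0$ such that, for $N_0\le N\le n^{t/(2\beta+t)}$, every element of $\mathcal H$ is approximated uniformly on $[0,1]^p$ with error $O(N^{-\beta/t})$ by a ReLU network of depth $O(\log n)$ with $O(N\log n)$ active parameters, all in $[-1,1]$. We take $N\coloneqq\lfloor c_0\log T/\log^3n\rfloor$ with a small $c_0>0$ to be fixed below. Then $N\ge N_0$ once $C_3$ is large.

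\emph{Step 1: The class is self-similar.} Let $f=g_q\circ\dots\circ g_0$ and let $Q=z_0+\delta[0,1]^p\subseteq[0,1]^p$ be a dyadic cube of level $j$, that is, $\delta=2^{-j}$. By Whitney's theorem, we extend the components of $g_1,\dots,g_q$ to the whole space at the cost of a constant factor in their H\"older norms. With $z_{i+1}\coloneqq g_i(z_i)$ put
\[
\tilde g_0(u)\coloneqq\delta^{-\beta}\big(g_0(z_0+\delta u)-z_1\big),\qquad
\tilde g_i(u)\coloneqq\delta^{-\beta}\big(g_i(z_i+\delta^\beta u)-z_{i+1}\big),\quad i\ge1 .
\]
These maps vanish at $0$. Since $\beta\le1\le\beta_i$ for $i\ge1$, the rescaling increases neither the derivatives nor the seminorms which enter their H\"older norms. Thus
\[
\delta^{-\beta}\big(f(z_0+\delta\,\cdot)-f(z_0)\big)=\tilde g_q\circ\dots\circ\tilde g_0\in\mathcal H(q,\mathbf d,\mathbf t,\boldsymbol\beta,C_0')
\]
with $C_0'$ independent of $Q$. We approximate this function by a network, project its input onto $[0,1]^p$ via $u\mapsto u_+-(u-1)_+$, and undo the scaling. The resulting network $f_Q$ is bounded by a constant everywhere and satisfies
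\[
\sup_Q|f_Q-f|\le\eta_j\coloneqq c\,2^{-j\beta}N^{-\beta/t}.
\]

\emph{Step 2: Decomposition into subnetworks.} Let $j_0\ge0$ be maximal with $2^{j_0(2\beta+p)}\le nN^{-1-2\beta/t}$. Then
\begin{equation}\label{eq:balance}
2^{j_0p}N/n\lesssim\eta_{j_0}^2\asymp\big(nN^{p/t-1}\big)^{-2\beta/(2\beta+p)}.
\end{equation}
Set $h_0\coloneqq f_{[0,1]^p}$. For a cube $Q=\prod_i[y_i,y_i+2^{-j}]$ of level $1\le j\le j_0$ with parent $Q'$ let
\begin{align*}
b_Q(\mathbf x)&\coloneqq n^3\sum_{i=1}^p\big((y_i+n^{-2}-x_i)_++(x_i-y_i-2^{-j}+n^{-2})_+\big),\\
h_Q&\coloneqq(f_Q-f_{Q'}-b_Q)_+-(f_{Q'}-f_Q-b_Q)_+ .
\end{align*}
For large $n$, the function $h_Q$ vanishes outside the interior of $Q$ and is bounded by $3\eta_j$. It equals $f_Q-f_{Q'}$ at points of $Q$ with distance at least $n^{-2}$ from $\partial Q$. So $h\coloneqq h_0+\sum_Qh_Q$ is bounded by a constant, and the sum telescopes outside a set of volume $O(2^{j_0}n^{-2})$. This gives $\Ex(h)\lesssim\eta_{j_0}^2+1/n$. There are $M\lesssim2^{j_0p}$ cubes. The Cauchy-Schwarz inequality and $p\ge2\beta$ show
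\[
\sum_Q\|h_Q\|\le\sum_{j=1}^{j_0}3\eta_j2^{jp/2}\le3j_0\eta_{j_0}2^{j_0p/2}.
\]

\emph{Step 3: The pieces lie in $\mathcal G_S$.} Each piece is a network of depth $O(\log n)$ with $O(N\log n)$ active parameters. These lie in $[-1,1]$, except in a bounded number of layers where they are $n^{O(1)}$. We divide each such layer, and all later shifts, by a suitable power of two. By homogeneity this divides the output by a factor $n^{O(1)}$. The factor is restored by $O(\log n)$ further layers of bounded size, which repeatedly double the positive and the negative part of the output. If $C_1$ is large, we can pad the depth to $L$ with two weights per layer. Hence all pieces lie in $\mathcal G_S$ for some $S\asymp N\log n$, and $2000S\Lambda\le\log T$ if $c_0$ is small. In particular $S\le r$, so the width suffices.

Since $S\Lambda\asymp N\log^3n$, Theorem~\ref{thm:oracle} and \eqref{eq:balance} bound the risk by a multiple of $\eta_{j_0}^2\log^4n$. As $(p/t-1)\frac{2\beta}{2\beta+p}\le2$, we have $\eta_{j_0}^2\lesssim\rho_{n,T}\log^6n$.\hfill\qed

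\subsubsection{A bottleneck bound}

For a local sampler let $\omega_k(\theta)\coloneqq\exp(-\lambda_k(R_n(g_\theta)-R_n(0)))$ if $k\le k_0$, with $f_\theta$ in place of $g_\theta$ if $k>k_0$. Then $\omega_0=1$, and $K_k$ preserves the measure $\omega_k\Pi$.

\begin{lem}\label{lem:trap}
Let $\Theta_0\subseteq\Theta_1\subseteq\Theta$ be deterministic measurable sets such that no step leads from $\Theta_0$ to $\Theta_1^{\mathsf c}$. If $\E[\omega_k(\theta)]\le\bar\omega(\theta)$ for all $k\ge0$ and $\theta\in\Theta_1$, then
\[
\P\big(\so(\theta^{(k)})\ge1\big)\le\Pi(\Theta_0^{\mathsf c})+k\int_{\Theta_1\setminus\Theta_0}\bar\omega\,\d\Pi+4\int_{\Theta_1\cap\{\so\ge1\}}\bar\omega\,\d\Pi .
\]
\end{lem}

\begin{proof}
Fix the data. Let $\mu'_0$ be the restriction of $\Pi$ to $\Theta_0$, and let $\mu'_j$ be the restriction of $(\mu'_{j-1}\wedge\omega_j\Pi)K_j$ to $\Theta_0$. By induction, $\mu'_j$ is dominated both by the law of $\theta^{(j)}$ and by $\omega_j\Pi$. In step $j$, taking the minimum removes at most the mass $\int_{\Theta_0}(\omega_{j-1}-\omega_j)_+\d\Pi$. The restriction removes at most $\int_{\Theta_1\setminus\Theta_0}\omega_j\d\Pi$. All $\omega_j$ equal $1$ on $\{\so=0\}$. Therefore
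\[
\P\big(\so(\theta^{(k)})\ge1\mid\Dn\big)\le\Pi(\Theta_0^{\mathsf c})+\sum_{j=1}^k\int_{\Theta_1\setminus\Theta_0}\omega_j\,\d\Pi+\int_{\Theta_0\cap\{\so\ge1\}}\Big(\omega_k+\sum_{j=1}^k(\omega_{j-1}-\omega_j)_+\Big)\d\Pi .
\]
For each $\theta$, the sequence $\omega_j(\theta)$ is monotone on $j\le k_0$ and on $j>k_0$. The inner sum is thus at most $\omega_0+\omega_{k_0}+\omega_{k_0+1}$, or at most $\omega_0$ if $k_0=\infty$. It remains to take expectations.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:plateau}}

There are $pr^L$ paths from an input coordinate to the output, each with $L+1$ weights. Let $\Theta_1$ and $\Theta_0$ be the sets of $\theta$ for which every path has at least one, respectively two, inactive weights. A $1$-local step from $\Theta_0$ stays in $\Theta_1$. On $\Theta_1$ the network is constant, so Lemma~\ref{lem:moments}(iv) permits $\bar\omega=1$.

Choosing one entry from each of $W^{(1)},\dots,W^{(L)}$ shows $\binom PL\ge pr^{2L-1}$. Since $\sum_s2^{-s}\binom sL=2$, the prior probability that $L$ given parameters are all active is
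\[
\frac1{1-2^{-P}}\sum_{s=1}^P2^{-s}\binom sL\binom PL^{-1}\le\frac4{pr^{2L-1}} .
\]
A union bound gives $\Pi(\Theta_0^{\mathsf c})\le4(L+1)r^{1-L}$. The claim follows from Lemma~\ref{lem:trap} and $\Pi(\so\ge1)\le2/r$.\hfill\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Here $c_1,c_2,\dots$ are positive constants depending only on $p,t,\beta,\gamma$. Let $s_0\coloneqq\lceil9\log T\rceil$. We construct $f$ such that no network with at most $2s_0$ parameters gains as much from the likelihood as it costs under the prior.

\emph{Step 1: A random field.} Fix a smooth $\phi\colon\R^t\to[0,1]$ with support in $(-1,1)^t$ and $\phi=1$ on $[-\frac12,\frac12]^t$. For $N\in\N$ and independent uniform signs $\xi_{j,z}$ define
\[
\Phi_j(y)\coloneqq\frac\pi2\sum_{z\in\{0,\dots,N\}^t}\xi_{j,z}\,\phi(Ny-z),\qquad
Z_j\coloneqq\e^{\mathrm i\Phi_j},\qquad Z(\mathbf x)\coloneqq\prod_{j=1}^\ell Z_j(\mathbf x_j).
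\]
At every $y\in[0,1]^t$ one of the bumps equals $1$. Hence
\[
\E[Z_j(y)]=\prod_z\cos\big(\tfrac\pi2\phi(Ny-z)\big)=0 .
\]

Split $[0,1]^t$ into the $N^t$ grid cells $Q$ and let $v\in L^2([0,1]^t)$ be complex valued. The variable $\int_QZ_jv$ is centered, has modulus at most $N^{-t/2}\|v\mathbf 1_Q\|_{L^2}$, and depends only on the signs at the corners of $Q$. Cells whose indices agree modulo $2$ have no common corner. We apply Hoeffding's inequality to real and imaginary parts in each of these $2^t$ classes and obtain, for all $\tau\ge2$,
\[
\E\Big[\Big|\int Z_jv\Big|^\tau\Big]^{1/\tau}\le(c_1\tau N^{-t})^{1/2}\|v\|_{L^2}.
\]
For $u\in L^2([0,1]^p)$ we use this bound conditionally on $Z_1,\dots,Z_{\ell-1}$, with $v(\mathbf x_\ell)=\int u\prod_{j<\ell}Z_j\,\d\mathbf x_1\cdots\d\mathbf x_{\ell-1}$. Minkowski's inequality gives $\E[\|v\|_{L^2}^\tau]^{2/\tau}\le\int\E[|v(\mathbf x_\ell)|^\tau]^{2/\tau}\d\mathbf x_\ell$. Induction on $\ell$ then yields $\E[|\langle Z,u\rangle|^\tau]^{1/\tau}\le(c_1\tau N^{-t})^{\ell/2}\|u\|$. By Markov's inequality,
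\begin{equation}\label{eq:chaos}
\P\big(|\langle Z,u\rangle|^2>\e^2(c_1\tau)^\ell N^{-p}\|u\|^2\big)\le\e^{-\tau}.
\end{equation}

\emph{Step 2: Choice of $f$.} Rounding the active parameters to a grid of mesh $1/G$ and using Lemma~\ref{lem:size}(ii), we find a set $\mathcal N_s$ of at most $G^{3s}$ clipped networks which approximates every $f_\theta$ with $s(\theta)=s$ uniformly within $2H/G$. Apply \eqref{eq:chaos} with $\tau=4s\log G$ to each $u\in\mathcal N_s$. Since $\sum_{s\ge1}G^{-s}<1$, we can fix signs such that
\begin{equation}\label{eq:uncorr}
|\langle Z,u\rangle|^2\le c_2(s\Lambda)^\ell N^{-p}\|u\|^2\qquad\text{for all }s\ge1,\ u\in\mathcal N_s .
\end{equation}
Let $\delta\coloneqq c_3N^{-\beta}$ and $a\coloneqq c_4\delta^\gamma$. If $c_3,c_4$ are small, then $a\le1/2$, $\delta\Phi_j\in\mathcal C_t^\beta([0,1]^t,1)$, and both $a\cos(\cdot/\delta)$ and $a\sin(\cdot/\delta)$ lie in $\mathcal C_1^\gamma([-\ell,\ell],1)$. So $a\operatorname{Re}Z$ and $a\operatorname{Im}Z$ belong to $\mathcal A(\beta,\gamma)$. As $|Z|=1$, one of them has squared norm at least $a^2/2$. This is our $f$.

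Put $\Gamma(u)\coloneqq2\langle f,u\rangle-\frac12\|u\|^2$. Then $\Gamma(0)=0$, and $\Gamma(u)\le2\langle f,u\rangle^2/\|u\|^2$ otherwise. Replacing $f_\theta$ by its approximation in $\mathcal N_{s(\theta)}$ changes $\lambda\Gamma$ by at most $4\lambda CH/G\le1/8$. For $s(\theta)\le2s_0$, \eqref{eq:uncorr} thus gives
\[
\lambda\Gamma(f_\theta)\le\tfrac18+c_5\,s(\theta)\,n\,s_0^{\ell-1}\Lambda^\ell N^{-(2\beta\gamma+p)}\le\tfrac14s(\theta),
\]
where we have chosen $N\coloneqq\lceil(8c_5ns_0^{\ell-1}\Lambda^\ell)^{1/(2\beta\gamma+p)}\rceil$. With this $N$, the inequality $\|f\|^2\ge a^2/2$ is the first assertion.

\emph{Step 3: The bottleneck.} Let $\Theta_0\coloneqq\{s\le s_0\}$ and $\Theta_1\coloneqq\{s\le2s_0\}$. As $J\le s_0$, Lemma~\ref{lem:trap} applies, and Lemma~\ref{lem:moments}(iii) permits $\bar\omega=\e^{s/4}$. With $x\coloneqq\e^{1/4}/2<\e^{-0.44}$, Lemma~\ref{lem:size} gives
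\[
\int_{\Theta_0^{\mathsf c}}\e^{s/4}\d\Pi\le2x^{s_0}\le2T^{-3},\qquad
\int_{\{\so\ge1\}}\e^{s/4}\d\Pi\le\frac1{(1-2^{-P})r}\sum_{s\ge1}sx^s\le\frac6r .
\]
For $k\le T$ we conclude $\P(f_{\theta^{(k)}}\not\equiv0)\le2(T+1)T^{-3}+24/r\le25/n$.\hfill\qed

\subsubsection{Proof of Corollary~\ref{cor:main}}

The upper bound is Proposition~\ref{prop:rate}. For the function from Theorem~\ref{thm:lower} with $\gamma=1$, the risk is at least $(1-25/n)\|f\|^2$. The lower bound follows because $\Lambda\asymp\log^2n$ and $2\beta\ell/(2\beta+p)\le2$.\hfill\qed

\subsection{Proofs of the auxiliary results}\label{sec:aux}

\subsubsection{Proof of Lemma~\ref{lem:moments}}

By independence it suffices to consider one observation and $b\coloneqq\lambda'/n$, for which $b(C^2+\sigma^2)\le1/16$. Let $d\coloneqq g-f$ and $\bar d\coloneqq\bar g-f$, evaluated at $\mathbf X$. Then $\bar d$ lies between $0$ and $d$, and $b\bar d^2\le1/4$.

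(i) We have $\E[\e^{-bd^2+2b\eps d}\mid\mathbf X]\le\e^{-7bd^2/8}\le\e^{-7b\bar d^2/8}\le1-b\bar d^2/2$.

(ii) The exponent is $b(\bar d^2-2d^2)+2b\eps(2d-\bar d)$. The conditional expectation of its exponential is at most $\exp(-bd^2+8b^2\sigma^2d^2)\le1$.

(iii) We have $\E[\e^{b(2Yg-g^2)}\mid\mathbf X]\le\e^{z(g)}$ for $z(v)\coloneqq b(2fv-\frac78v^2)$. This concave function has its maximum in $[-C,C]$, so $z(g)\le z(\bar g)$. Further, $|z(\bar g)|\le2bC|\bar g|\le1/8$. Hence $\e^{z(\bar g)}\le1+z(\bar g)+z(\bar g)^2\le1+b(2f\bar g-\frac12\bar g^2)$.

(iv) Hoeffding's lemma for $f(\mathbf X)$ gives $\E[\e^{b(2Yg-g^2)}]\le\exp(2b^2g^2(C^2+\sigma^2)-bg^2)\le1$.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:size}}

Given $s$, the variable $\so$ is hypergeometric with $s$ draws and success fraction $(r+1)/P\le1/r$. Together with $\int s\,\d\Pi\le2$ this proves the first two bounds.

(i) Moment generating functions for sampling without replacement are dominated by those for sampling with replacement \cite[Theorem~4]{Hoeff}. The conditional mean of $r^{\so/2}$ is therefore at most $(1+r^{-1/2})^s$. For large $n$ we have $\frac12\e^{1/4}(1+r^{-1/2})\le\frac23$, and summation over $s$ gives the claim.

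(ii) Treat the output as layer $L+1$. Induction shows $|\mathbf x^{(l)}|_1\le p(2rB)^l$. Let $e_l$ be the $\ell^1$-distance between the $l$-th layers under $\theta$ and $\theta'$, and let $\eta\coloneqq|\theta-\theta'|_\infty$. Then $e_l\le\eta p(2rB)^l+rBe_{l-1}$, whence $e_l\le2\eta p(2rB)^l$, cf.\ \cite[Lemma~8]{ST}. For $n\ge2\vee B$ we have $p(2rB)^{L+1}\le H$. On $\Omega_0$ all residuals are at most $2H$ in modulus, so both the supremum and the Lipschitz constant of $\lambda R_n(g_\theta)$ are at most $8\lambda H^2\le G$.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:local}}

Write $K\coloneqq K_\pi$, $\varrho\coloneqq\d\mu/\d\pi$ and $D\coloneqq\KL(\mu\mid\pi)-\KL(\mu K\mid\pi)$, and let $\chi(x,y)\coloneqq(\sqrt{\varrho(x)}-\sqrt{\varrho(y)})^2$.

\emph{Step 1: The loss of entropy controls single moves.} This step is classical, cf.\ \cite{Miclo}. By reversibility, $\mu K$ has the density $K\varrho$. Thus $D=\int\operatorname{Ent}_{K(x,\cdot)}(\varrho)\,\pi(\d x)$, where $\operatorname{Ent}(\varrho)=\E[\varrho\log\varrho]-\E[\varrho]\log\E[\varrho]$. We have $\operatorname{Ent}(\varrho)\ge\operatorname{Var}(\sqrt\varrho)$, since for $\E[\varrho]=1$
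\[
\E[\varrho\log\varrho]\ge2(1-\E[\sqrt\varrho])\ge1-\E[\sqrt\varrho]^2 .
\]
As $K(x,\{x\})\ge\frac12$, the variance under $K(x,\cdot)$ is at least $\frac12\int\chi(x,y)K(x,\d y)$. Let $x^{j,v}$ denote $x$ with its $j$-th coordinate replaced by $v$. The definition of $K$ now yields
\begin{equation}\label{eq:dirichlet}
\sum_{j=1}^P\iint\chi(x,x^{j,v})\,\big(\pi(x)\wedge\pi(x^{j,v})\big)\,\mathcal U(\d v)\,\nu(\d x)\le8PD .
\end{equation}

\emph{Step 2: A greedy improvement.} For $m=1,\dots,M$ set
\[
\kappa_m\coloneqq1+\|h_m\|_n\sqrt{\lambda'/\Delta},\qquad\kappa\coloneqq\sum_{m=1}^M\kappa_m,\qquad a\coloneqq\frac1{2+\kappa+\so(\theta)/\Delta},
\]
and $g_{\theta,m}\coloneqq(1-a)g_\theta+ah_0+(a\kappa/\kappa_m)h_m$. If $m$ is drawn with probabilities $\kappa_m/\kappa$, then $g_{\theta,m}$ has mean $(1-a)g_\theta+ah$. The bias-variance decomposition, convexity of $R_n$ and $a\kappa\le1$ give
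\begin{align*}
\sum_m\frac{\kappa_m}\kappa R_n(g_{\theta,m})&\le(1-a)R_n(g_\theta)+aR_n(h)+a^2\kappa\sum_m\frac{\|h_m\|_n^2}{\kappa_m}\\
&\le R_n(g_\theta)-a\big(R_n(g_\theta)-R_n(h)-V_n\sqrt{\Delta/\lambda'}\big).
\end{align*}
Since $6\Delta/a=6(M+2)\Delta+6V_n\sqrt{\lambda'\Delta}+6\so(\theta)$, it follows that
\[
\mathcal B(\lambda')\subseteq\bigcup_{m=1}^M\mathcal B_m,\qquad
\mathcal B_m\coloneqq\big\{\theta:s(\theta)\le\tfrac r2,\ \lambda'R_n(g_{\theta,m})\le\lambda'R_n(g_\theta)-6\Delta\big\}.
\]

\emph{Step 3: A path to the improved network.} Fix $m$ and a nonempty active set $\I$ with $|\I|\le r/2$, and consider $\theta$ with $\I(\theta)=\I$. The number $a$ depends on $\theta$ only through $\I$. In each hidden layer, at least $r/2\ge4S$ neurons have no active incoming weight, outgoing weight or shift. On such neurons we place two disjoint networks computing $ah_0$ and $(a\kappa/\kappa_m)h_m$, in a way which depends only on $\I$ and $m$. Their output shifts are realized by constant neurons in the last hidden layer. This takes at most $2(S+1)\le4S$ \emph{new} parameters. They lie in $[-B,B]$, because $a\le1$ and $a\kappa/\kappa_m\le1$.

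For $u\in[0,1]$ let $\theta[u]$ be the enlarged parameter vector in which the old entries of the output layer are multiplied by $1-ua$ and the new ones by $u$. Then $g_{\theta[u]}=(1-u)g_\theta+ug_{\theta,m}$.

We follow this segment by random single-coordinate moves. Let $\zeta\coloneqq G^{-2}$. To \emph{write} a value $v$ into a coordinate means to set it to $(1-\zeta)v+\zeta v'$ with a fresh $v'\sim\mathcal U$. Starting from $x_0\coloneqq\theta$, we first write the new hidden parameters one after another. This does not change the network function. Then, for $u=\zeta,2\zeta,\dots,1$, we run through the old active and the new coordinates of the output layer in a fixed order and write their values in $\theta[u]$. The resulting path $x_0,x_1,\dots,x_*$ has at most $4S+G^2(r+1)\le G^3$ steps.

In the second phase each state is within $3B\zeta$ of some $\theta[u]$ in $|\cdot|_\infty$, and $x_*$ is that close to $\theta[1]$. By Lemma~\ref{lem:size}(ii) this changes $\lambda'R_n$ by at most $1$. For $\theta\in\mathcal B_m$, convexity gives $R_n(g_{\theta[u]})\le R_n(g_\theta)$. Moreover, $w(s+1)/w(s)=\frac{s+1}{2(P-s)}\ge1/P$ for $s\ge1$. For $\theta\in\mathcal B_m$ we obtain, almost surely,
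\begin{equation}\label{eq:pathdens}
\pi(\theta)\le\e P^{4S}\pi(x_i)\quad\text{for all }i,\qquad\pi(\theta)\le\e^{1-6\Delta}P^{4S}\pi(x_*).
\end{equation}

\emph{Step 4: Congestion.} Let $\theta$ have the law $\nu(\cdot\cap\{\I(\theta)=\I\})$, so that its active entries are independent and uniform. The coordinate $j$ changed in step $i$ and the active set $\I'$ of $x_{i-1}$ are almost surely determined by $\I$, $m$ and $i$. Different coordinates evolve independently. With respect to $\mathcal U$, an old hidden coordinate has density $1$, an old output coordinate has density at most $((1-a)(1-\zeta))^{-1}$, and a new coordinate which has been written has density at most $1/\zeta$. Given the past, the value $v$ produced in step $i$ has density at most $1/\zeta$. Since $a\le\frac12$ and $a\so(\theta)\le\Delta$, we have $((1-a)(1-\zeta))^{-\so(\theta)}\le2\e^{2\Delta}$. Hence $(x_{i-1},v)$ has a $\nu\otimes\mathcal U$-density of at most
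\[
2\e^{2\Delta}G^{8S+2}\,\mathbf 1\{\I(x)=\I'\}.
\]
The same bound, with the final active set in place of $\I'$, holds for the $\nu$-density of $x_*$.

Any given $\I'$ arises from at most $(P+1)^{4S}$ sets $\I$. We combine the density bound with \eqref{eq:pathdens} and sum over $\I$. The resulting constant
\[
\Upsilon\coloneqq\e P^{4S}(P+1)^{4S}\cdot2\e^{2\Delta}G^{8S+2}
\]
satisfies $8P\Upsilon\le G^{16S+4}\e^{2\Delta}\le\e^{3\Delta}$. Let $\E_\theta$ denote the expectation over the path from $\theta$, which we keep constant after its end. By \eqref{eq:dirichlet}, for each $i$,
\[
\int_{\mathcal B_m}\E_\theta[\chi(x_{i-1},x_i)]\,\pi(\d\theta)\le8P\Upsilon D\le\e^{3\Delta}D,\qquad
\int_{\mathcal B_m}\E_\theta[\varrho(x_*)]\,\pi(\d\theta)\le\Upsilon\e^{-6\Delta}\int\varrho\,\d\pi\le\e^{-3\Delta}.
\]
The Cauchy-Schwarz inequality gives $\varrho(\theta)\le2\varrho(x_*)+2G^3\sum_{i\le G^3}\chi(x_{i-1},x_i)$. Integrating over $\mathcal B_m$ with respect to $\pi$, we find
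\[
\mu(\mathcal B_m)\le2\e^{-3\Delta}+2G^6\e^{3\Delta}D .
\]
Summation over $m$ completes the proof, because $M\le G$ and $2G^7\le\e^\Delta$.\hfill\qed

\end{document}
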